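\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Z{\mathbf{Z}}
\def\bS{\mathbb{S}}
\def\e{{\rm e}}
\def\dist{{\rm dist}}

\begin{document}

\title{On the number of constraints needed to represent a convex feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Lasserre, the Karush-Kuhn-Tucker (KKT) conditions characterize the minimizers of a convex function on a convex set $\K$ in any nondegenerate representation of $\K$ with a Slater point, convex or not. We determine which convex bodies $\K\subset\R^n$ have such a representation by $C^1$ functions. The least number $\nu(\K)$ of constraints satisfies
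$\mu(\K)\leq\nu(\K)\leq(n-1)(\mu(\K)-1)+1$,
where $\mu(\K)$ is a local invariant that counts normals with multiplicity. The lower bound is exact for polytopes, and the upper bound is optimal within a factor $4$. A semi-algebraic body has such a representation if and only if it has finitely many limiting normals at each boundary point. As a consequence, large classes of convex semi-infinite programs are globally equivalent to finite ones. For instance, nonnegativity of a trigonometric polynomial of degree $d\geq2$ and mean $1$ takes exactly $d+1$ constraints.
\end{abstract}

\keywords{Convex optimization; KKT conditions; semi-infinite programming; continuous selections}
\subjclass{90C25 90C34 52A20 54C65}

\maketitle

\section{Introduction}

Let $\K\subset\R^n$, $n\geq2$, be a {\it convex body} (a compact convex set with nonempty interior), let $f:\R^n\to\R$ be convex and differentiable, and consider the problem
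\begin{equation}\label{pb}
\min_x\:\{\,f(x)\::\:x\in\K\,\}.
\end{equation}
To write KKT conditions for (\ref{pb}) one needs a {\it representation}
\begin{equation}\label{rep}
\K=\{\,x\in\R^n\::\:g_j(x)\leq0,\ j=1,\ldots,m\,\},
\end{equation}
where throughout this note the $g_j:\R^n\to\R$ are of class $C^1$. Lasserre \cite{las1} proved that the $g_j$ need not be convex. If Slater's condition holds and no active constraint has a vanishing gradient, then the KKT points are exactly the minimizers. The log-barrier method converges under the same hypotheses \cite{las2}, and there is a version for nonsmooth constraints \cite{dutta}.

In these works the representation is given. Since its only role is to encode the geometry of $\K$, it is natural to start from the set and ask: {\it which convex bodies have a representation that satisfies Lasserre's hypotheses, and how many constraints does it take?} Call the least number $\nu(\K)$, with $\nu(\K)=\infty$ if there is no such representation.

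Three lines of earlier work are close to this question. The first counts polynomial inequalities; see Gr\"otschel and Henk \cite{gh}. A compact basic semi-algebraic set with at most $k$ active constraints at each point can be described by $k+1$ polynomials \cite{averkov,ab}, and every $n$-dimensional polytope by $n$ polynomials \cite{ab}. These descriptions are degenerate in general: they use the product of all the constraints, whose gradient vanishes wherever two of them are active. The second is the reduction approach in semi-infinite programming \cite{hk}. It replaces infinitely many constraints by finitely many, but only near a given point and under second-order conditions at the active indices. The third is the theory of piecewise $C^1$ functions \cite{scholtes}. Such functions have finitely many limiting gradients at each point, and this gives a necessary condition for $\nu(\K)<\infty$. We also mention that Helton and Nie \cite{hn} change the defining functions of a convex set under curvature assumptions, and that Azagra and Mudarra \cite{am} use Whitney extension to interpolate a field of normals by one $C^1$ convex body.

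We answer the question in terms of a number $\mu(\K)$, which counts the normals at a boundary point as one counts the roots of a polynomial: when several of them merge, their multiplicities add up. Theorem \ref{main} states that for every convex body
\[\mu(\K)\,\leq\,\nu(\K)\,\leq\,(n-1)\,(\mu(\K)-1)+1.\]
No curvature or algebraicity is assumed. We also show that the necessary condition above is sufficient for semi-algebraic bodies, though not for general ones. These results give a {\it global} finite reduction of convex semi-infinite programs with no second-order condition. Finally, we compute $\nu$ for all polytopes and for the nonnegative trigonometric polynomials, and we show that the factor of order $n$ cannot be removed.

\section{Main result}

We place the origin in the interior of $\K$. The hypotheses of \cite{las1} read as follows.

\begin{assumption}\label{ass}
There is a point at which all the $g_j$ are negative, and $\nabla g_j(x)\neq0$ for every $j$ and every $x\in\K$ with $g_j(x)=0$.
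\end{assumption}

Thus $\nu(\K)$ is the least $m$ for which (\ref{rep}) and Assumption \ref{ass} can hold together.

A vector $u$ in the unit sphere $\bS^{n-1}$ is a {\it normal} at $x\in\partial\K$ if $\langle u,y-x\rangle\leq0$ for all $y\in\K$. The point $x$ is {\it smooth} if it has only one normal. Smooth points are dense in $\partial\K$ \cite[\S2.2]{schneider}, and we write $\Sigma$ for the set of the other boundary points. Let
\[\Z:=\overline{\{(x,u):\ x\mbox{ is smooth with normal }u\}},\qquad L(x):=\{u:(x,u)\in\Z\}.\]
The set $\Z$ is compact. For $x\in\partial\K$, the set $L(x)$ is nonempty and consists of normals at $x$, which we call the {\it limiting normals}. A {\it sheet} is a closed subset of $\Z$ with at most one point over each $x\in\partial\K$. By compactness, a sheet is the graph of a continuous map on a closed subset of $\partial\K$.

\begin{lem}\label{sheets}
$\nu(\K)$ is the least number of sheets that cover $\Z$.
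\end{lem}

\begin{proof}
Let (\ref{rep}) satisfy Assumption \ref{ass}. The sets
\[\Z_j:=\{(x,u)\in\Z:\ g_j(x)=0,\ u=\nabla g_j(x)/\|\nabla g_j(x)\|\}\]
are sheets. At each boundary point some constraint is active, and its normalized gradient is a normal because $\K$ is convex \cite[Lemma 2.2]{las1}. So the closed set $\bigcup_j\Z_j$ contains every $(x,u)\in\Z$ with $x$ smooth, and therefore equals $\Z$.

Conversely, let $\Z$ be covered by $m$ nonempty sheets, the graphs of $u_j:F_j\to\bS^{n-1}$. The $F_j$ cover $\partial\K$. For $x,y\in F_j$,
\[0\leq\langle u_j(x),x-y\rangle\leq\langle u_j(x)-u_j(y),x-y\rangle,\]
and the right-hand side is $o(\|x-y\|)$ uniformly. Whitney's extension theorem \cite[\S6.5]{eg} gives $h_j\in C^1(\R^n)$ with $h_j=0$ and $\nabla h_j=u_j$ on $F_j$. In Whitney's construction, the value of $h_j$ at $y\notin F_j$ is a convex combination of numbers $\langle u_j(x),y-x\rangle$ with $x\in F_j$. Hence $h_j\leq0$ on $\K$. After subtracting a nonnegative $C^\infty$ function with zero set $F_j$, we also have $h_j<0$ on $\K\setminus F_j$.

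On the compact set $F_j$ we have $\langle\nabla h_j(x),x\rangle>0$. So there is $\varepsilon>0$ such that $h_j(tx)>0$ for all $j$, all $x\in F_j$ and $1<t\leq1+\varepsilon$. Thus some $h_j$ is positive at each point of $(1+\varepsilon)\K\setminus\K$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ near $\K$ and to $0$ outside $(1+\varepsilon)\K$. The functions $g_j:=\chi h_j+1-\chi$ satisfy (\ref{rep}) and Assumption \ref{ass}.
\end{proof}

The next lemma shows that it is enough to work over $\Sigma$, and to do so piece by piece. The pieces need not be closed.

\begin{lem}\label{pieces}
Let $X_1,\ldots,X_p\subset\partial\K$ cover $\Sigma$. Suppose that for each $a$ there are $m_a\geq1$ continuous maps $\tau_{a,j}:X_a\to\R^n$ with $L(x)\subset\{\tau_{a,1}(x),\ldots,\tau_{a,m_a}(x)\}$ for all $x\in X_a$. Then $\nu(\K)\leq m_1\cdots m_p$.
\end{lem}

\begin{proof}
If $\Sigma=\emptyset$ then $\Z$ is a sheet. Otherwise discard the empty $X_a$. The part $C_a$ of $\Z$ over $X_a$ is the union of its relatively closed subsets $C_{a,j}:=\{(x,u)\in C_a:u=\tau_{a,j}(x)\}$. With $\dist(z,\emptyset)=\infty$, put
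\[D_{a,j}:=\{z\in\Z:\ \dist(z,C_{a,j})=\dist(z,C_a)\}.\]
For fixed $a$ these sets are closed and cover $\Z$, and $D_{a,j}\cap C_a=C_{a,j}$. So $D_{a,j}$ has at most one point over each $x\in X_a$. The intersections $D_{1,j_1}\cap\cdots\cap D_{p,j_p}$ cover $\Z$ and have at most one point over each $x\in\Sigma$. As $\Z$ itself has only one point over each smooth $x$, they are sheets, and Lemma \ref{sheets} applies.
\end{proof}

We now define the local invariant.

\begin{defn}
A {\rm multiplicity} on $\K$ is a function $\omega:\partial\K\times\bS^{n-1}\to\{0,1,2,\ldots\}$ such that:
\begin{itemize}
\item[(M1)] $\omega(x,u)\geq1$ whenever $x$ is smooth with normal $u$;
\item[(M2)] every $(x_0,u_0)\in\partial\K\times\bS^{n-1}$ has a neighborhood $U\times W$ such that
\[\sum_{u\in W}\omega(x,u)\,\leq\,\omega(x_0,u_0)\qquad\forall\,x\in U.\]
\end{itemize}
Its {\rm mass} is $\max_x\sum_u\omega(x,u)$. We let $\mu(\K)$ be the least mass of a multiplicity, with $\mu(\K)=\infty$ if there is none.
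\end{defn}

By (M2) and compactness, every multiplicity has finite mass. The set $\{\omega\geq1\}$ is closed and so contains $\Z$. In particular $\mu(\K)\geq\#L(x)$ for all $x$.

We need two topological tools. A space is {\it $k$-connected} if it is nonempty and every map from a sphere of dimension at most $k$ into it is null-homotopic. So $(-1)$-connected means nonempty. The first tool is a variant of the connectivity lemma for deleted products due to B\'ar\'any, Shlosman and Sz\H{u}cs \cite{bss}.

\begin{lem}\label{conn}
Let $B\subset\R^n$ be a compact box and let $u_1,\ldots,u_l\in B$ be distinct. Let $c_1,\ldots,c_l$ be nonnegative integers with $e:=m-\sum_ic_i\geq0$. Then
\[C:=\{\tau\in B^m:\ \mbox{for each $i$, at least $c_i$ entries of $\tau$ equal $u_i$}\}\]
is $(e-1)$-connected. If at most one $c_i$ is positive, then $C$ is contractible.
\end{lem}

\begin{proof}
We use induction on $m$. Discard the indices with $c_i=0$. If $l\leq1$, which includes the case $m=0$, then $C$ is star-shaped. If $e=0$, it suffices to note that $C\neq\emptyset$.

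Let $e\geq1$. Define $A\subset B^{m-1}$ by the same conditions as $C$, and define $A_i\supset A$ by these conditions with $c_i$ lowered by one. By induction, $A$ is $(e-2)$-connected and $A_i$ is $(e-1)$-connected. Separating the last entry gives
\[C=Y_1\cup\cdots\cup Y_l,\qquad Y_i:=(A\times B)\cup(A_i\times\{u_i\}).\]
The compact polyhedron $Y_i$ deformation retracts onto $A_i\times\{u_i\}$, and $Y_i\cap Y_j=A\times B$ for $i\neq j$. The union of two $(e-1)$-connected polyhedra with $(e-2)$-connected intersection is $(e-1)$-connected \cite[Lemma 10.3]{bjorner}. Adding the $Y_i$ one at a time proves the claim.
\end{proof}

The second tool is Michael's finite-dimensional selection theorem \cite[Theorem 1.2]{michael}, of which we use the following case. Let $X$ be a metric space of covering dimension at most $N$, where $N\geq0$. Let $\Psi$ be a lower semicontinuous map from $X$ to the closed $(N-1)$-connected subsets of a complete metric space. Suppose that every point of $\bigcup_x\Psi(x)$ has arbitrarily small neighborhoods $O$ such that each $\Psi(x)\cap O$ is empty or $(N-1)$-connected. (This implies that the values are equi-$LC^{N-1}$.) Then $\Psi$ has a continuous selection.

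\begin{thm}\label{main}
A convex body $\K\subset\R^n$ has a representation satisfying Assumption \ref{ass} if and only if it carries a multiplicity. In that case
\begin{equation}\label{bounds}
\mu(\K)\,\leq\,\nu(\K)\,\leq\,(n-1)\,(\mu(\K)-1)+1.
\end{equation}
In particular $\nu(\K)=\mu(\K)$ when $n=2$.
\end{thm}

\begin{proof}
Let sheets $\Z_1,\ldots,\Z_m$ cover $\Z$, and put $\omega(x,u):=\#\{j:(x,u)\in\Z_j\}$. Condition (M1) is clear. Condition (M2) holds on any neighborhood that avoids the sheets not containing $(x_0,u_0)$. The mass is at most $m$, so $\mu(\K)\leq\nu(\K)$ by Lemma \ref{sheets}.

Conversely, let $\omega$ be a multiplicity of mass $k$. Put
\[c(s):=(n-1)(s-1)+1,\qquad m:=c(k),\qquad Q:=[-2,2]^n.\]
The idea is to reserve $c(s)$ constraints for a normal of multiplicity $s$, so that some are left to spare whenever this normal splits. Indeed, if $s_1,\ldots,s_l$ are positive integers with sum at most $s$, then
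\[c(s)-\sum_{i=1}^lc(s_i)\,\geq\,(l-1)(n-2).\]
Applying Lemma \ref{conn} separately for $l\leq1$ and for $l\geq2$, we obtain:
\begin{itemize}
\item[$(*)$] If $u_1,\ldots,u_l$ are distinct points of a box $B$, $\sum_is_i\leq s$ and $m'\geq c(s)$, then the set of $\tau\in B^{m'}$ with at least $c(s_i)$ entries equal to $u_i$ for each $i$ is $(n-3)$-connected.
\end{itemize}
For $x\in\Sigma$ let $\Phi(x)$ be the set of $\tau\in Q^m$ such that every $u$ with $\omega(x,u)>0$ occurs at least $c(\omega(x,u))$ times among the entries of $\tau$. This set is compact, and it is $(n-3)$-connected by $(*)$.

We next describe $\Phi$ locally. Fix $x_0\in\Sigma$ and $\tau^0\in\Phi(x_0)$. Let $P$ be the set of entries of $\tau^0$. It contains $P_0:=\{w:\omega(x_0,w)>0\}$. For small $\delta>0$ the boxes
\[B_w:=\{v\in Q:\|v-w\|_\infty\leq\delta\},\qquad w\in P,\]
are disjoint, and $V:=\prod_{j=1}^mB_{\tau^0_j}$ is a neighborhood of $\tau^0$ in $Q^m$. Apply (M2) at each $(x_0,w)$ with $w\in P_0$, taking $\delta$ so small that $B_w\cap\bS^{n-1}$ lies in the corresponding $W$. Then apply (M2) on the compact set $\{x_0\}\times(\bS^{n-1}\setminus\bigcup_{w\in P_0}{\rm int}\,B_w)$, where $\omega$ vanishes. We find that for every sufficiently small neighborhood $U$ of $x_0$ and all $x\in U$, the function $\omega(x,\cdot)$ vanishes outside $\bigcup_{w\in P_0}B_w$, and
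\[\sum_{u\in B_w\cap\bS^{n-1}}\omega(x,u)\leq\omega(x_0,w)\qquad\forall\,w\in P_0.\]
Let $m_w$ be the number of entries of $\tau^0$ equal to $w$. For $x\in U\cap\Sigma$, the set $\Phi(x)\cap V$ is a product of subsets of the $B_w^{m_w}$, $w\in P$. If $w\notin P_0$, the factor is all of $B_w^{m_w}$. If $w\in P_0$, then $m_w\geq c(\omega(x_0,w))$ and the factor is as in $(*)$. Hence
\begin{equation}\label{local}
\Phi(x)\cap V\ \mbox{ is nonempty and $(n-3)$-connected for all }x\in U\cap\Sigma.
\end{equation}

Consider $\Psi(x):=\{x\}\times\Phi(x)$ as a subset of the compact space $\partial\K\times Q^m$. By (\ref{local}), $\Psi$ is lower semicontinuous on $\Sigma$, and the neighborhoods $U\times V$ satisfy the local hypothesis of Michael's theorem with $N=n-2$. Moreover $\Sigma$ has empty interior in the $(n-1)$-manifold $\partial\K$, and so $\dim\Sigma\leq n-2$ \cite[Chapter IV]{hw}. Therefore $\Phi$ has a continuous selection $(\tau_1,\ldots,\tau_m):\Sigma\to Q^m$.

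For $x\in\Sigma$, each $u\in L(x)$ has $\omega(x,u)\geq1$ and so is one of the $\tau_j(x)$. Lemma \ref{pieces} with $X_1=\Sigma$ gives $\nu(\K)\leq m$.
\end{proof}

\begin{cor}\label{cor1}
Let $\K\subset\R^n$ be a convex body.

{\rm (a)} Suppose that each boundary point has an open neighborhood in which $\K$ is defined by at most $k$ inequalities of class $C^1$, with nonzero gradients at the points of $\K$ where they are active. Then $\nu(\K)\leq(n-1)(k-1)+1$.

{\rm (b)} If $\K$ is semi-algebraic, then $\nu(\K)<\infty$ if and only if $L(x)$ is finite for every $x\in\partial\K$.
\end{cor}

\begin{proof}
(a) For each such neighborhood $O$, let $\omega_O(x,u)$ count its constraints that are active at $x$ with normalized gradient $u$. As above, $\omega_O$ satisfies (M1) and (M2) over $O\cap\partial\K$. Put $\omega(x,u):=\min_{O\ni x}\omega_O(x,u)$. Then (M1) holds, and (M2) at $(x_0,u_0)$ follows from (M2) for an $O$ that attains the minimum there. So $\mu(\K)\leq k$.

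(b) Necessity follows from $\#L(x)\leq\mu(\K)\leq\nu(\K)$. For sufficiency, note that $\Z$ is semi-algebraic. By Hardt's theorem \cite[Theorem 9.3.2]{bcr}, $\partial\K$ has a finite partition into sets $X_a$ over which the projection $\Z\to\partial\K$ is trivial. Its fibers are finite, so over each $X_a$ the set $\Z$ is a finite union of graphs of continuous maps. Lemma \ref{pieces} applies.
\end{proof}

Part (b) fails for general bodies. Let $\K\subset\R^2$ have a dense set of corners, so that $\#L(x)\leq2$ everywhere. Each smooth point is a limit of corners, and both limiting normals at these corners tend to its normal. By (M2), a multiplicity that is at least $s$ on $\Z$ is then at least $2s$ over the smooth points, and hence on $\Z$. So $\mu(\K)=\nu(\K)=\infty$.

We turn to semi-infinite constraints. Recall that the {\it Milnor number} of a smooth function at a critical point is the codimension of the ideal generated by its partial derivatives in the ring of $C^\infty$ germs. It equals $1$ exactly when the Hessian is nonsingular, which is the case treated by the classical local reduction \cite{hk}.

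\begin{cor}\label{sip}
Let $\K=\{x:G(x,t)\leq0\ \ \forall\,t\in T\}$ be a convex body. For $x\in\partial\K$, suppose that $T(x):=\{t\in T:G(x,t)=0\}$ is finite and that $\nabla_xG(x,t)\neq0$ for all $t\in T(x)$.

{\rm (a)} If $G$ is a polynomial and $T$ is compact and semi-algebraic, then $\nu(\K)<\infty$.

{\rm (b)} Let $G$ be $C^\infty$ and let $T$ be a compact manifold without boundary. Suppose that $G(x,\cdot)$ has finite Milnor number $\kappa(x,t)$ at each $t\in T(x)$, $x\in\partial\K$. Then $k:=\sup_{x}\sum_{t\in T(x)}\kappa(x,t)$ is finite and $\nu(\K)\leq(n-1)(k-1)+1$.
\end{cor}

\begin{proof}
For $x\in\partial\K$ the set $T(x)$ is nonempty, and for $t\in T(x)$ the normalized gradient $u(x,t)$ of $G(\cdot,t)$ is a normal at $x$. The pairs $(x,u(x,t))$ form a compact set, which therefore contains $\Z$. So $\#L(x)\leq\#T(x)$, and (a) follows from Corollary \ref{cor1}(b).

For (b) we recall why Milnor numbers are semicontinuous. Let $t_0\in T(x_0)$ and $s:=\kappa(x_0,t_0)$. In coordinates centered at $t_0$, choose monomials $e_1=1,e_2,\ldots,e_s$ that span the germs at $t_0$ modulo the partial derivatives of $G(x_0,\cdot)$. By the Malgrange preparation theorem \cite[Chapter IV, \S3]{gg}, every germ at $(x_0,t_0)$ has the form $\sum_i\alpha_i(x)e_i$ modulo the ideal $(\partial_tG)$. Write this for the finitely many products of an $e_i$ with a coordinate of $t$, on a common neighborhood $U\times V$. By induction on the degree, for fixed $x\in U$ every polynomial in $t$ is a linear combination of the $e_i$ modulo $(\partial_tG(x,\cdot))$ on $V$. By Hermite interpolation, polynomials map onto the direct sum of the local quotient rings at the points of $T(x)\cap V$. Hence
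\[\sum_{t\in T(x)\cap V}\kappa(x,t)\leq\kappa(x_0,t_0)\qquad\forall\,x\in U\cap\partial\K.\]
Now let $\omega(x,u)$ be the sum of the $\kappa(x,t)$ over the $t\in T(x)$ with $u(x,t)=u$. It satisfies (M1). For $x$ near $x_0$, the set $T(x)$ lies in any prescribed neighborhood of $T(x_0)$, so the last inequality and the continuity of $u(x,t)$ give (M2). Thus $\omega$ is a multiplicity of mass $k$, and Theorem \ref{main} applies.
\end{proof}

In both cases, by \cite[Theorem 2.3]{las1}, problem (\ref{pb}) is a finite nonlinear program in the original variables whose KKT points are exactly its minimizers.

We now examine how sharp (\ref{bounds}) is. For the lower bound we use a nondegenerate smooth counterpart of the results of \cite{averkov,ab}.

\begin{prop}\label{compress}
Let (\ref{rep}) satisfy Assumption \ref{ass}, with at most $k$ constraints active at each point of $\K$. Then $\K$ has a representation by $k$ functions that satisfies Assumption \ref{ass}, and these are $C^\infty$ if the $g_j$ are. In particular, for a polytope, $\nu(\K)=\mu(\K)$ is the largest number of facets through a vertex.
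\end{prop}

\begin{proof}
By compactness there are $\varepsilon>0$ and an open set $U\supset\K$ such that at each point of $U$ at most $k$ of the $g_i$ exceed $-2\varepsilon$. Let $w:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2\varepsilon]$ and to $1$ on $[-\varepsilon,\infty)$, and put $s_i:=\sum_{l<i}w(g_l)$. For $x\in U$, the numbers $s_i(x)$ with $g_i(x)>-\varepsilon$ lie in $[0,k-1]$ and are at least $1$ apart.

Choose smooth $\chi_1,\ldots,\chi_k:\R\to[0,1]$, with supports of diameter less than $1$, such that the sets $\{\chi_j=1\}$ cover $[0,k-1]$. Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,-\varepsilon]$, $\zeta'>0$ on $(-\varepsilon,\infty)$ and $\zeta(0)=1$. Let $\eta\geq0$ be smooth, equal to $0$ near $\K$ and to $2$ outside $U$. Define
\[\tilde g_j:=\sum_{i=1}^m\chi_j(s_i)\,\zeta(g_i)-1+\eta,\qquad j=1,\ldots,k.\]
At each point of $U$ at most one term of the sum is nonzero. So $\tilde g_j\leq0$ on $\K$, and $\tilde g_j(x)=0$ for $x\in\K$ only if $g_i(x)=0$ and $\chi_j(s_i(x))=1$ for some $i$. In that case $\chi_j(s_i)$ is at its maximum and the other terms are at their minimum, whence $\nabla\tilde g_j(x)=\zeta'(0)\nabla g_i(x)\neq0$. This proves Assumption \ref{ass}. If $x\in U\setminus\K$, pick $i$ with $g_i(x)>0$ and $j$ with $\chi_j(s_i(x))=1$; then $\tilde g_j(x)>0$. Outside $U$ every $\tilde g_j$ is positive. So the $\tilde g_j$ represent $\K$.

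For a polytope, apply this to the facet inequalities, and note that $L(x)$ contains the normals of all facets through $x$.
\end{proof}

So a simple polytope in $\R^n$ needs exactly $n$ constraints, whatever its number of facets. The cross-polytope needs $2^{n-1}$, although $n$ degenerate ones suffice by \cite{ab}. At the other end of (\ref{bounds}), the upper bound is optimal within a factor $4$.

\begin{prop}\label{sharp}
For all $n\geq3$ and $r\geq1$ there is a convex body $\K\subset\R^n$ with $\mu(\K)\leq2r$ and $\nu(\K)\geq r\lceil n/2\rceil$.
\end{prop}

\begin{proof}
We first build a one-sided crease. Let $q:=\lceil n/2\rceil-2$, and let $E$ be the quotient of $\bS^q\times\R$ by $(v,s)\mapsto(-v,-s)$. As $2(q+1)\leq n-1$, Whitney's embedding theorem lets us regard $E$ as a submanifold of $\R^{n-1}$. Let $\pi$ be the retraction onto $E$ of a tubular neighborhood. Let $\beta$ be smooth, compactly supported in that neighborhood, and equal to $1$ near $\{s=0\}\subset E$. Then $\varphi:=\beta\cdot(s\circ\pi)$, extended by zero, is a smooth function defined locally up to sign, and $h:=|\varphi|$ is well defined on $\R^{n-1}$. At the point $[v,0]$, the lift $(v,0)$ selects a branch of $\varphi$. This branch vanishes there, and its gradient is nonzero, continuous in $v$ and odd in $v$. After rescaling, $h$ is supported in the open unit ball, $h\leq1$ and $\|\nabla^2\varphi\|\leq1$.

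Let $a_1,\ldots,a_r\in\R^{n-1}$ be distinct unit vectors, and let $\Gamma_i$ be the open cone where $\langle a_i,y\rangle>\langle a_j,y\rangle$ for all $j\neq i$. Choose disjoint closed balls $B_l\subset\{0<\|y\|<1/2\}$, with centers $y_l\to0$ and radii $\rho_l\to0$, such that each $\Gamma_i$ contains infinitely many of them. Put
\[H(y):=\sum_l\rho_l^2\,h\Big(\frac{y-y_l}{\rho_l}\Big),\qquad \psi(y):=\|y\|^2+H(y)+\max_i\langle a_i,y\rangle.\]
Adding $\|y\|^2$ to a partial sum of $H$ gives a function that is locally the maximum of two smooth convex functions. Hence $\psi$ is convex, and
\[\K:=\{(y,t)\in\R^{n-1}\times\R:\ \psi(y)+t^2\leq1\}\]
is a convex body.

Let $\pm\gamma(y)$ be the gradients of the two branches of $H$, with $\gamma=0$ outside the balls. This unordered pair is continuous on $\R^{n-1}$, since $\gamma=O(\rho_l)$ on $B_l$. For $(y,t)\in\partial\K$ consider the $2r$ vectors
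\begin{equation}\label{vectors}
(2y+a_i\pm\gamma(y),\,2t),\qquad i=1,\ldots,r.
\end{equation}
They are nonzero, because $t=0$ forces $\|y\|>1/2$ and $\gamma(y)=0$. At least one of them is the gradient of a smooth function touching $\psi(y)+t^2$ from below, and so is an outer normal direction. Since (\ref{vectors}) is a continuous unordered $2r$-tuple, counting the normalized vectors defines a multiplicity. Thus $\mu(\K)\leq2r$.

Now let sheets $\Z_1,\ldots,\Z_m$ cover $\Z$. Let $x_0:=(0,1)$, let $u_i$ be the unit vector along $(a_i,2)$, and put $J_i:=\{j:(x_0,u_i)\in\Z_j\}$. The sets $J_i$ are disjoint. Fix $i$ and a ball $B_l\subset\Gamma_i$. For $v\in\bS^q$, let $x(v)\in\partial\K$ be the point with $t>0$ above the copy of $[v,0]$ in $B_l$. Let $u(v)$ be the normalization of the vector (\ref{vectors}) given by $i$ and by the branch that $v$ selects. Approaching $x(v)$ from the side where this branch is positive shows that $u(v)\in L(x(v))$. We obtain a continuous map $z=(x,u):\bS^q\to\Z$ with $x(-v)=x(v)$ and $u(-v)\neq u(v)$.

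For large $l$, the image of $z$ is so close to $(x_0,u_i)$ that it meets only the sheets with $j\in J_i$. The closed sets $z^{-1}(\Z_j)$, $j\in J_i$, then cover $\bS^q$, and none contains an antipodal pair. By the Lusternik-Schnirelmann form of the Borsuk-Ulam theorem \cite[\S2.1]{matousek}, $\#J_i\geq q+2$. Hence $m\geq r(q+2)$.
\end{proof}

\begin{ex}
Let $d\geq2$, let $b(\theta):=(\cos\theta,\sin\theta,\ldots,\cos d\theta,\sin d\theta)$, and consider the nonnegative trigonometric polynomials of degree at most $d$ and mean $1$:
\[\K:=\{x\in\R^{2d}:\ p_x(\theta):=1-\langle b(\theta),x\rangle\geq0\ \ \forall\,\theta\}.\]
We claim that
\[\mu(\K)=d\qquad\mbox{and}\qquad\nu(\K)=d+1.\]

The polar of $\K$ is the convex hull of the curve $b$, so the normal cone at $x$ is generated by the $b(\theta)$ with $p_x(\theta)=0$. If $p_x(\theta)=0$ and $0<\varepsilon<1$, then $(1-\varepsilon)p_x+\varepsilon(1-\cos(\cdot-\theta))$ vanishes only at $\theta$, and so corresponds to a smooth point. Hence
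\[L(x)=\{b(\theta)/\sqrt d:\ p_x(\theta)=0\}.\]
Along the loop $1-\cos(d\theta-\alpha)$, $\alpha\in\R/2\pi\mathbb{Z}$, there are $d$ limiting normals, so $\mu(\K)\geq d$. If $d$ sheets covered $\Z$, each would have a point over every point of the loop. This would give a continuous $d$-th root of $\e^{i\alpha}$ on the circle, which is impossible. Thus $\nu(\K)\geq d+1$.

For the upper bounds we use the Fej\'er-Riesz theorem. Each $p_x$, $x\in\K$, is a positive multiple of $|q_x(\e^{i\theta})|^2$ for a unique polynomial $q_x(z)=\prod_{l=1}^d(z-z_l)$ with all $|z_l|\leq1$. The map $q_x\mapsto x$ is a continuous bijection between compact sets, so $q_x$ depends continuously on $x$. Giving $(x,b(\theta)/\sqrt d)$ the order of $\e^{i\theta}$ as a root of $q_x$ defines a multiplicity, and so $\mu(\K)=d$.

Next we borrow the construction of para-orthogonal polynomials \cite{jnt}. Put
\[q_x^*(z):=\prod_{l=1}^d(1-\bar z_lz),\qquad R_x(z):=z\,q_x(z)+(-1)^{d+1}q_x^*(z).\]
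The identity $|z-z_l|^2-|1-\bar z_lz|^2=(|z|^2-1)(1-|z_l|^2)$ gives $|zq_x|<|q_x^*|$ for $|z|<1$, and $|zq_x|>|q_x^*|$ for $|z|>1$. So the $d+1$ roots of the monic polynomial $R_x$ lie on the unit circle. Their product is $1$, and they include every unimodular root of $q_x$.

These roots can be labeled continuously (compare \cite{morton}). List the real solutions of $R_x(\e^{i\theta})=0$ in increasing order, with multiplicity. The sum of $d+1$ consecutive terms lies in $2\pi\mathbb{Z}$, and it grows by $2\pi$ when the window moves by one place. So exactly one window has sum zero. In other words, the compact set
\[\{\theta_0\leq\cdots\leq\theta_d\leq\theta_0+2\pi,\ \ \theta_0+\cdots+\theta_d=0\}\]
is mapped bijectively, hence homeomorphically, onto the monic polynomials of degree $d+1$ whose roots are unimodular with product $1$. We obtain continuous functions $\theta_0(x),\ldots,\theta_d(x)$ with $L(x)\subset\{b(\theta_j(x))/\sqrt d:0\leq j\leq d\}$. Lemma \ref{pieces} gives $\nu(\K)\leq d+1$, which proves the claim.
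\end{ex}

These counts depend on the freedom, granted by \cite{las1}, to use nonconvex constraints. Indeed, let $g$ be convex, differentiable and nonpositive on $\K$, with $g(x)=0$ at some $x\in\K$. Any $y\in\K$ with $\langle\nabla g(x),y-x\rangle=0$ minimizes $g-\langle\nabla g(x),\cdot\rangle$, and so $\nabla g(y)=\nabla g(x)$. Under Slater's condition, one convex constraint therefore cannot be active at two smooth points whose distinct normals expose intersecting faces. So the polar of a cyclic $4$-polytope with $N$ vertices needs $N$ convex differentiable constraints, while $\nu=4$. In the example any two faces $\{x\in\K:p_x(\theta)=0\}$ meet, so no finite number of convex differentiable constraints with a Slater point will do.

The constraints produced by Theorem \ref{main} are only $C^1$, and the proof gives no bound on the cost of evaluating them. It remains open which bodies admit $C^2$ constraints under Assumption \ref{ass}, and whether the finite reductions of Corollary \ref{sip} can be computed efficiently.

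\begin{thebibliography}{99}

\bibitem{averkov} G. Averkov, Representing elementary semi-algebraic sets by a few polynomial inequalities: a constructive approach, arXiv:0804.2134.

\bibitem{ab} G. Averkov, L. Br\"ocker, Minimal polynomial descriptions of polyhedra and special semialgebraic sets, Adv. Geom. 12 (2012), 447--459.

\bibitem{am} D. Azagra, C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. London Math. Soc. 114 (2017), 133--158.

\bibitem{bss} I. B\'ar\'any, S.B. Shlosman, A. Sz\H{u}cs, On a topological generalization of a theorem of Tverberg, J. London Math. Soc. 23 (1981), 158--164.

\bibitem{bjorner} A. Bj\"orner, Topological methods, in {\it Handbook of Combinatorics}, Elsevier, 1995, 1819--1872.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{dutta} J. Dutta, C.S. Lalitha, Optimality conditions in convex optimization revisited, Optim. Lett. 7 (2013), 221--229.

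\bibitem{eg} L.C. Evans, R.F. Gariepy, {\it Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{gg} M. Golubitsky, V. Guillemin, {\it Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{gh} M. Gr\"otschel, M. Henk, The representation of polyhedra by polynomial inequalities, Discrete Comput. Geom. 29 (2003), 485--504.

\bibitem{hn} J.W. Helton, J. Nie, Semidefinite representation of convex sets, Math. Program. 122 (2010), 21--64.

\bibitem{hk} R. Hettich, K.O. Kortanek, Semi-infinite programming: theory, methods, and applications, SIAM Rev. 35 (1993), 380--429.

\bibitem{hw} W. Hurewicz, H. Wallman, {\it Dimension Theory}, Princeton University Press, 1941.

\bibitem{jnt} W.B. Jones, O. Nj\aa stad, W.J. Thron, Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle, Bull. London Math. Soc. 21 (1989), 113--152.

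\bibitem{las1} J.B. Lasserre, On representations of the feasible set in convex optimization, Optim. Lett. 4 (2010), 1--5.

\bibitem{las2} J.B. Lasserre, On convex optimization without convex representation, Optim. Lett. 5 (2011), 549--556.

\bibitem{matousek} J. Matou\v{s}ek, {\it Using the Borsuk-Ulam Theorem}, Springer, 2003.

\bibitem{michael} E. Michael, Continuous selections II, Ann. of Math. 64 (1956), 562--580.

\bibitem{morton} H.R. Morton, Symmetric products of the circle, Proc. Cambridge Philos. Soc. 63 (1967), 349--352.

\bibitem{schneider} R. Schneider, {\it Convex Bodies: The Brunn-Minkowski Theory}, Cambridge University Press, 1993.

\bibitem{scholtes} S. Scholtes, {\it Introduction to Piecewise Differentiable Equations}, Springer, 2012.

\end{thebibliography}

\end{document}
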